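\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Differential Privacy in Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Combinatorial Semi-Bandits (CSB) under central $\eps$-Differential Privacy (DP), with $m$ base arms, super arms of size at most $K$, reward gap $\Delta$, and rewards that are $B$-smooth in the $L_1$ norm. Chen et al.\ (2020) bounded the regret due to privacy by roughly $mKB\ln^3T/\eps$ and stated a lower bound of order $mKB\ln T/\eps$. We give an $\eps$-DP algorithm with regret
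\[
O\Big(\frac{mKB^2\ln T}{\Delta}+\frac{mB\ln T}{\eps}+\frac{mKB}{\eps}\ln\Big(e+\frac{KB}{\Delta}\Big)\Big).
\]
The part of the privacy cost that grows with $T$ is therefore independent of $K$, and the stated lower bound does not hold. We prove that all three terms are needed. A finite-time form of our bound is optimal up to a constant factor when $\Delta\le B/(8K)$, $T\ge mK^2/\eps$, and $B/\Delta$ or $\eps T/m$ is at most polynomial in $m/K$. For linear rewards, a variant that uses only the usual offline oracle loses a factor of about $\ln K$ in the last term and nothing in the other two.
\end{abstract}

\section{Introduction}

In stochastic Multi-Armed Bandits (MAB), a server repeatedly picks one of $m$ arms and learns from the response of the current user. Its later choices can reveal that response, which motivates requiring Differential Privacy (DP) \citep{dwork06} of the sequence of choices. The price of this requirement is known: when the reward gap is $\Delta$, the optimal regret over $T$ rounds has order $m\ln T/\Delta+m\ln T/\eps$ \citep{shariff18,sajed19}.

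In Combinatorial Semi-Bandits (CSB) \citep{chen16,kveton15}, the server picks a super arm of up to $K$ base arms and sees the outcome of each. \citet{chen20} studied this model under privacy constraints. For rewards that are $B$-smooth in the $L_1$ norm, their Theorem~8 gives regret $O(mKB^2\ln^2T/\Delta+mKB\ln^3T/\eps)$ under $\eps$-DP, up to one further logarithm. Their Theorem~9 states that a privacy cost of order $mKB\ln T/\eps$ is unavoidable. We know of no later improvement for general CSB. The factor $K$ looks natural, because one user's privacy budget has to cover $K$ outcomes.

\textbf{Main Difficulty:} To remove this factor, the budget must be divided unevenly. An even split wastes it when only one arm of the super arm is poorly known. Using only the least observed arm, as \citet{chen20} do for $L_\infty$-smooth rewards, discards samples that are needed when many arms are poorly known. A second obstacle is that a base arm can lie in super arms with many different gaps. The usual analysis of optimism then pays $\ln T/\eps$ again at every scale of the gap.

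\textbf{Our Contributions:} Table~\ref{tab} compares our bounds with earlier ones.

{\bf (1)} We give an $\eps$-DP algorithm whose privacy cost is $O(mB\ln T/\eps)$ plus a term independent of $T$. The rest of its regret has the optimal non-private order (Theorem~\ref{thm:main}). This improves Theorem~8 of \citet{chen20} and disproves their Theorem~9.

{\bf (2)} We prove a new lower bound for the term independent of $T$, including its logarithm (Theorem~\ref{thm:lb2}). This determines the worst-case regret up to constants, jointly in $m,K,\Delta,\eps$ and $T$, over a polynomial range of parameters (Corollary~\ref{cor}).

{\bf (3)} We obtain the same coefficient of $\ln T$ with $m$ oracle calls per round, and extend this algorithm to approximation oracles (Theorem~\ref{thm:oracle}).

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:concl} lists what remains open.

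\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|}
\hline
Result & Non-private term & Privacy term\\ \hline
\citet{chen20}, upper bound & $\frac{mK\ln^2T}{\Delta}$ & $\frac{mK}{\eps}\ln^3T$, times a logarithm\\ \hline
\citet{chandak23}, matroids only & $\frac{m\ln T}{\Delta}$ & $\frac{mK}{\eps}\min\{K,\ln T\}\ln T$\\ \hline
Theorem~\ref{thm:oracle}, oracle-based & $\frac{mK\ln T}{\Delta}$ & $\frac m\eps\big(\ln T+K\ln(eK)\ln\frac K\Delta\big)$\\ \hline
Theorem~\ref{thm:main} & $\frac{mK\ln T}{\Delta}$ & $\frac m\eps\big(\ln T+K\ln\frac K\Delta\big)$\\ \hline
Theorems~\ref{thm:lb1} and~\ref{thm:lb2}, lower bound & $\frac{mK\ln T}{\Delta}$ & $\frac m\eps\big(\ln T+K\min\{\ln\frac1\Delta,\ln\frac mK\}\big)$\\ \hline
\end{tabular}
\caption{Order of the regret under $\eps$-DP, for $B=1$, $\Delta\le1/8$ and large $T$.}
\label{tab}
\end{table}

\subsection{Other Related Work}

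Private MAB algorithms that release each arm's mean once per doubling batch are due to \citet{sajed19}, \citet{hu21} and \citet{azize22}, and we use this device. \citet{azize25} sharpen the constants for Bernoulli rewards. \citet{chandak23} treat matroid bandits. \citet{wang21} treat cascading bandits and point to the even split of the budget as a possible source of loss. Our preference for poorly observed arms extends the rule of \citet{chen20} mentioned above.

From non-private bandits we borrow joint confidence bounds for a super arm \citep{combes15}, the reverse amortization of \citet{wang17}, and the confidence levels of MOSS \citep{audibert09}, which \citet{ye25} applied to CSB. Our lower bounds build on coupling \citep{karwa18,azize22} and packing \citep{hardt10} arguments.

\section{Preliminaries}\label{sec:prelim}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $x_+=\max\{x,0\}$. For a random variable $V$, let $\|V\|_{L^p}=(\E|V|^p)^{1/p}$.

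\subsection{Combinatorial Semi-Bandits}

The decision set $\mathcal S$ consists of nonempty subsets of $[m]$ of size at most $K$. Outcome vectors $X_1,\dots,X_T$ are drawn independently from an unknown distribution $\mathcal D$ on $[0,1]^m$ with mean $\mu$. Their coordinates may be dependent. In round $t$ the server plays $S_t\in\mathcal S$, earns $R(S_t,X_t)$, and observes $(X_{t,i})_{i\in S_t}$. It knows $T\ge2$ and a function $r_\nu(S)$, defined for $\nu\in[0,1]^m$, that satisfies the assumptions of \citet{chen20}. Our $B$ is their $B_1$.

\begin{assumption}\label{as:mean}
$\E[R(S,X_t)]=r_\mu(S)$ for every $S\in\mathcal S$.
\end{assumption}
\begin{assumption}[Bounded smoothness]
$|r_\nu(S)-r_{\nu'}(S)|\le B\sum_{i\in S}|\nu_i-\nu'_i|$ for all $\nu,\nu',S$.
\end{assumption}
\begin{assumption}[Monotonicity]
If $\nu\le\nu'$ coordinatewise, then $r_\nu(S)\le r_{\nu'}(S)$.
\end{assumption}

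Rewards are \emph{linear} if $R(S,X)=B\sum_{i\in S}X_i$. Let $\opt_\nu=\max_Sr_\nu(S)$.

\begin{definition}
An $(\alpha,\beta)$-oracle, given $\nu$, returns with probability at least $\beta$ a super arm $S$ with $r_\nu(S)\ge\alpha\,\opt_\nu$. The corresponding regret is $\Reg(T)=T\alpha\beta\,\opt_\mu-\E\sum_tr_\mu(S_t)$.
\end{definition}

Unless stated otherwise, $\alpha=\beta=1$. The gap of $S$ is $\Delta_S=\alpha\,\opt_\mu-r_\mu(S)$. Let $\Delta^i_{\min}$ and $\Delta^i_{\max}$ be the smallest and largest positive gaps of super arms containing $i$. Sums over $i$ in regret bounds omit the arms that have no such super arm. The symbol $\Delta\ge0$ denotes a lower bound on all positive gaps. No algorithm below needs to know it.

\subsection{Differential Privacy}

\begin{definition}
An algorithm is $\eps$-DP if replacing one vector in any outcome sequence $(x_1,\dots,x_T)$ changes the probability of every set of action sequences $(S_1,\dots,S_T)$ by a factor of at most $e^\eps$.
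\end{definition}

We assume $0<\eps\le1$ throughout. The law $\mathrm{Lap}(\sigma)$ has density $e^{-|z|/\sigma}/(2\sigma)$.

\section{Bounded Smooth CSB with Uneven Privacy Budgets}\label{sec:upper}

Our two algorithms share one private estimator, which we describe first.

\subsection{Weighted Batches with Privacy Guarantee}

Each base arm $i$ has a \emph{level} $\ell_i$, the number of batches of data it has completed. Let $\ell(S)=\min_{i\in S}\ell_i$. The \emph{leader} of $S$ is an arm attaining this minimum, with ties broken by index. Given parameters $H>0$ and $\lambda\ge1$, define for $j\ge0$
\begin{gather*}
N_j=2^j\lceil K/\eps\rceil,\qquad j^*=\min\{j\ge0:N_j\ge H\},\qquad \Lambda_j=\max\{1,j^*-j+1\},\\
h_j=\min\{K,\lceil\Lambda_j/\lambda\rceil\},\qquad
\rho_j=16\Big(\sqrt{\frac{\Lambda_j}{N_j}}+\frac{K\lambda}{\eps N_j}\Big),\qquad
g_j=\frac{16K\Lambda_j}{\eps N_j}.
\end{gather*}
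Here $N_j$ is the total weight of batch $j$, and $\Lambda_j$ is a confidence level. An arm at level $j$ gives weight at most $h_j$ to one observation. The radius $\rho_j$ covers the typical error of an arm. The term $g_j$ covers large deviations of the privacy noise, and is added only once per super arm. The sequence $h_j$ is nonincreasing, and
\begin{equation}\label{eq:geo}
h_j\le\Lambda_j,\qquad h_j\le h_{j+1}+1,\qquad \rho_0\ge1,\qquad \sum_{k\ge j}\rho_k\le4\rho_j,\qquad g_{j+1}\le g_j/2 .
\end{equation}

Algorithm~\ref{alg} needs an index $I(S)$ and integer weights $w_i(S)$ for $i\in S$. Both are computed from the current levels and private estimates. The weights will always satisfy
\begin{equation}\label{eq:w}
1\le w_i(S)\le h_{\ell_i},\qquad \sum_{i\in S}w_i(S)\le2K,\qquad\text{the leader has weight }h_{\ell(S)}.
\end{equation}
We write $W(S)=\sum_{i\in S}w_i(S)\rho_{\ell_i}$.

\begin{algorithm}[t]
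\caption{Weighted UCB under DP (\textsf{WUCB})}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\eps,H,\lambda$, an index $I$ and a weight rule $w$.
\STATE {\bfseries Initialize:} $\ell_i=n_i=s_i=\hat\mu_i=0$ for all $i\in[m]$.
\FOR{$t=1,\dots,T$}
\STATE Play $S_t\in\arg\max_SI(S)$. For $i\in S_t$ set $\omega_{t,i}=\min\{w_i(S_t),\,N_{\ell_i+1}-n_i\}$.
\FOR{$i\in S_t$}
\STATE Add $\omega_{t,i}$ to $n_i$ and $\omega_{t,i}X_{t,i}$ to $s_i$.
\IF{$n_i=N_{\ell_i+1}$}
\STATE Increase $\ell_i$ by one. Release $y=s_i+Z_{i,\ell_i}$, with fresh noise $Z_{i,\ell_i}\sim\mathrm{Lap}(2K/\eps)$.
\STATE Let $\hat\mu_i$ be $y/n_i$ clipped to $[0,1]$. Reset $n_i=s_i=0$.
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:dp}
Under \eqref{eq:w}, Algorithm~\ref{alg} is $\eps$-DP. This remains true if the index is maximized by an approximate or randomized procedure.
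\end{theorem}

\begin{proof}
Fix the randomness of the maximization procedure. The sequence of released values then determines all actions, weights and release times. Its density is the product of the Laplace densities of the differences between the released values and the corresponding weighted sums. Changing $x_t$ affects at most one sum for each $i\in S_t$, by at most $\omega_{t,i}$. Since $\sum_i\omega_{t,i}\le2K$, the density changes by a factor of at most $e^\eps$.
\end{proof}

\subsection{An Oracle-Based Algorithm with Near-Optimal Guarantee}

The algorithm \textsf{WUCB1} takes $\lambda=\ln(eK)$. It gives weight $h_{\ell(S)}$ to the leader and weight $1$ to every other arm. Its index is
\[
I(S)=r_U(S)+B\gamma_{\ell(S)},\qquad U_i=\min\{1,\hat\mu_i+\rho_{\ell_i}\},\qquad\gamma_j=4h_j\rho_j+2g_j .
\]
Since $\gamma_{\ell(S)}=\max_{i\in S}\gamma_{\ell_i}$, it suffices to compute one candidate for each $i\in[m]$ and play the candidate of largest index.
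\begin{itemize}
\item For linear rewards, call the ordinary oracle on $U$ with coordinate $i$ raised by $\gamma_{\ell_i}$, after rescaling this vector into $[0,1]^m$.
\item For general rewards, call an oracle for the family $\{S\in\mathcal S:i\in S\}$ on $U$.
\end{itemize}
In either case, consider the call for the leader of a maximizer of $I$. If it succeeds, its candidate has index at least $\alpha\max_SI(S)$. So $(\alpha,\beta)$-oracles give $I(S_t)\ge\alpha\max_SI(S)$ with probability at least $\beta$ in every round.

To state the regret, define
\[
\Phi_\lambda=\sum_i\left[\frac{KB^2\ln T}{\Delta^i_{\min}}+\frac{B\ln T}{\eps}+\frac{K\lambda B}{\eps}\ln\Big(e+\frac{K\lambda B}{\Delta^i_{\min}}\Big)\right].
\]

\begin{theorem}\label{thm:oracle}
With $H=K^2T^2$ and exact oracles, \textsf{WUCB1} has $\Reg(T)\lesssim\Phi_{\ln(eK)}$. With $(\alpha,\beta)$-oracles and nonnegative rewards, the same bound holds with the middle summand replaced by $\frac B\eps\ln(KT)\ln(e\Delta^i_{\max}/\Delta^i_{\min})$.
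\end{theorem}

\subsection{A Refined Algorithm with Optimal Guarantee}

The factor $\ln(eK)$ pays for a union bound over the arms of a super arm. We avoid it by giving extra weight to several arms.

The algorithm \textsf{WUCB2} takes $\lambda=1$. To compute its weights, start with a budget of $K$ and visit the arms of $S$ in increasing order of level, leader first. Arm $i$ takes from the budget the amount $v_i=\min\{h_{\ell_i},\text{remaining budget}\}$, and $w_i(S)=\max\{1,v_i\}$. The index is
\[
I(S)=r_{\hat\mu}(S)+B\big(5W(S)+2g_{\ell(S)}\big).
\]
It is maximized exactly, and we make no claim about running time. For $T\ge m/\eps$, put
\[
L=\ln\frac{e\eps T}{m},\qquad
\bar\Delta=\max\Big\{\Delta,B\sqrt{\frac{mK}{T}}\Big\},\qquad
\Psi=\frac{mKB^2}{\bar\Delta}\ln\frac{eT\bar\Delta^2}{mKB^2}.
\]
The quantity $\Psi$ does not involve $\eps$, and $\Psi\lesssim B\sqrt{mKT}$.

\begin{theorem}\label{thm:main}
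(a) With $H=K^2T^2$, \textsf{WUCB2} has $\Reg(T)\lesssim\Phi_1$.

(b) With $H=KT/m$ and $T\ge m/\eps$, it has
\[
\Reg(T)\lesssim\Psi+\frac{mB}{\eps}\Big(L+K\min\Big\{L,\ \ln\Big(e+\frac{KB}{\Delta}\Big)\Big\}\Big).
\]
\end{theorem}

\subsection{Proof of the Upper Bounds}

Rescale so that $B=1$, and draw all $Z_{i,j}$ in advance. For $j\ge1$, let $M_{i,j}$ be the sum of $\omega_{t,i}(X_{t,i}-\mu_i)$ over the rounds in which $i$ is played at level $j-1$. Put
\[
\xi_{i,0}=1,\qquad \xi_{i,j}=\frac{|M_{i,j}|+|Z_{i,j}|}{N_j},\qquad \Xi(S)=\sum_{i\in S}\xi_{i,\ell_i}.
\]
Then $|\hat\mu_i-\mu_i|\le\xi_{i,\ell_i}$ in every round. The next lemma, proved in Appendix~\ref{app:conf}, contains all the concentration that we need.

\begin{lemma}\label{lem:conf}
For both algorithms, $\|\xi_{i,j}\|_{L^3}\lesssim\rho_j$. Moreover, there are random variables $0\le F_j(S)\le\sum_{i\in S}\xi_{i,j}$, not depending on the round, such that in every round and for every $S$,
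\begin{equation}\label{eq:sand}
-\sum_{j\ge\ell(S)}F_j(S)\ \le\ I(S)-r_\mu(S)-2g_{\ell(S)}\ \le\ \Xi(S)+5W(S).
\end{equation}
For each fixed $S$, the variable $D(S)=\sum_{j\ge0}(F_j(S)-g_j)_+$ satisfies $\|D(S)\|_{L^2}\lesssim\delta:=K\rho_{j^*}$.
\end{lemma}

The main step below compares $S_t$ with a fixed good super arm that contains the leader of $S_t$. The term $g_j$ cancels in this comparison, so $\ln T/\eps$ is paid only once per base arm.

\begin{proof}[Proof of Theorems~\ref{thm:oracle} and~\ref{thm:main}]
First let the maximization be exact. Fix $u>0$ with $u\ge\Delta$, and set $u_i=\max\{u,\Delta^i_{\min}\}$. Define
\[
Q(v)=\sum_{j\ge0}N_j\min\{\rho_j,\ K^2\rho_j^3/v^2\}.
\]
Steps 1 to 3 prove
\begin{equation}\label{eq:master}
\Reg(T)\lesssim Tu\,\one\{u>\Delta\}+\sum_i\Big(Q(u_i)+\frac{\Lambda_0}{\eps}\Big)+T\min\Big\{\delta,\frac{\delta^2}{u}\Big\}.
\end{equation}
The first term covers the rounds with $\Delta_{S_t}<u$. In any other round, $\Delta_{S_t}\ge u_i$ for all $i\in S_t$. Only the last weight in a batch can be truncated, so for all $i$ and $j$,
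\begin{equation}\label{eq:count}
\sum_{t:\ i\in S_t,\ \ell_i=j}w_i(S_t)\le N_{j+1}+K\le3N_j .
\end{equation}

\emph{Step 1: two kinds of rounds.} Let $S^*$ be optimal and $D^*=D(S^*)$. Since $\sum_{k\ge j}g_k\le2g_j$, inequality \eqref{eq:sand} gives $I(S_t)\ge I(S^*)\ge\opt_\mu-D^*$. With $j=\ell(S_t)$, it follows that
\begin{equation}\label{eq:opt}
\Delta_{S_t}\le\Xi(S_t)+5W(S_t)+2g_j+D^* .
\end{equation}
Call the round \emph{special} if $g_j>\max\{\Delta_{S_t}/4,\,h_j\rho_j\}$. As $W(S_t)\ge h_j\rho_j$, every other round satisfies
\begin{equation}\label{eq:ord}
\Delta_{S_t}\le2\big(\Xi(S_t)+7W(S_t)+D^*\big).
\end{equation}

\emph{Step 2: rounds satisfying \eqref{eq:ord}.} Double \eqref{eq:ord}, subtract $\Delta_{S_t}$, and use \eqref{eq:w}:
\[
\Delta_{S_t}\le\sum_{i\in S_t}w_i(S_t)\Big(4\xi_{i,\ell_i}+28\rho_{\ell_i}-\frac{u_i}{4K}\Big)_++\Big(4D^*-\frac u2\Big)_+ .
\]
By \eqref{eq:count}, the total over these rounds is at most
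\[
\sum_i\sum_j3N_j\Big(4\xi_{i,j}+28\rho_j-\frac{u_i}{4K}\Big)_++T\Big(4D^*-\frac u2\Big)_+ .
\]
For $y\ge0$ and $a>0$ we have $(y-a)_+\le\min\{y,y^2/a,y^3/a^2\}$. By Lemma~\ref{lem:conf}, the expected total is $\lesssim\sum_iQ(u_i)+T\min\{\delta,\delta^2/u\}$.

\emph{Step 3: special rounds.} Let the leader be $i$, at level $j$. The inequality $g_j>h_j\rho_j$ implies $\Lambda_j>\lambda h_j$, hence $h_j=K$ and $j<j^*$. By \eqref{eq:count}, the pair $(i,j)$ occurs in at most $3N_j/K$ special rounds. Also $g_j>u_i/4$, so
\begin{equation}\label{eq:range}
N_j<\frac{64K\Lambda_0}{\eps u_i}.
\end{equation}
Fix in advance a super arm $S^i\ni i$ with gap $\Delta^i_{\min}$, and let $j'=\ell(S^i)\le j$. By \eqref{eq:geo}, $\sum_{j'\le k<j}g_k\le2g_{j'}-2g_j$. Thus \eqref{eq:sand} gives
\[
I(S^i)\ge r_\mu(S^i)+2g_j-Y_{i,j},\qquad Y_{i,j}=D(S^i)+\sum_{k\ge j}F_k(S^i).
\]
The variable $Y_{i,j}$ does not depend on the round, and $\E Y_{i,j}\lesssim K\rho_j$ because $j<j^*$. Now use $I(S_t)\ge I(S^i)$ and the upper bound in \eqref{eq:sand}. The terms $2g_j$ cancel, leaving
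\[
\Delta_{S_t}\le\Xi(S_t)+5W(S_t)+u_i+Y_{i,j}.
\]
So either \eqref{eq:ord} holds and the round was counted in Step 2, or $\Delta_{S_t}\le2(u_i+Y_{i,j})$. For arm $i$, rounds of the second type have expected cost $\lesssim\sum_j(N_ju_i/K+N_j\rho_j)$, summed over the levels in \eqref{eq:range}. The terms $N_ju_i/K$ form a geometric series with sum at most $128\Lambda_0/\eps$. The term $N_j\rho_j$ is at most $N_ju_i/K$ if $K\rho_j\le u_i$, and otherwise it is the $j$th term of $Q(u_i)$. This proves \eqref{eq:master}.

\emph{Step 4: the size of $Q$.} We claim
\begin{equation}\label{eq:Q}
Q(v)\lesssim\frac Kv\ln\Big(e+\frac{Hv^2}{K^2}\Big)+\frac{K\lambda}{\eps}\ln\Big(e+\frac{K\lambda}{v}\Big).
\end{equation}
Up to a constant factor, the two summands of $\rho_j$ can be treated separately. For the first, let $z=\ln(e+Hv^2/K^2)$ and $n=K^2z/v^2$. Then
\[
\Lambda_j\le2+(\log_2(H/N_j))_+\lesssim z+(\ln(n/N_j))_+ .
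\]
Levels with $N_j\le n$ contribute $\lesssim\sum\sqrt{N_j\Lambda_j}\lesssim\sqrt{nz}=Kz/v$. Levels with $N_j>n$ contribute $\lesssim K^2z^{3/2}/(v^2\sqrt n)=Kz/v$. The second summand contributes $\lesssim\frac{K\lambda}{\eps}\sum_j\min\{1,(2^{-j}K\lambda/v)^2\}$. This proves \eqref{eq:Q}. Both terms on its right side decrease in $v$.

\emph{Step 5: choice of parameters.} For $H=K^2T^2$, take $u=\Delta=\min_i\Delta^i_{\min}$. Then $\Lambda_0\lesssim\ln T+\ln K$ and $T\delta\lesssim\lambda/\eps$. The first term in \eqref{eq:Q} is $\lesssim K\ln T/v+K$. So \eqref{eq:master} gives $\Reg(T)\lesssim\Phi_\lambda$.

For $H=KT/m$ and $\lambda=1$, take $u=\max\{\bar\Delta,mK/(\eps T)\}$. Then $\Lambda_0\lesssim L$ and $\delta\lesssim\sqrt{mK/T}+mK/(\eps T)$. The first and last terms of \eqref{eq:master} are $\lesssim mK/\bar\Delta+mK/\eps$. Since $u_i\ge\bar\Delta$ and $K/u_i\le\min\{K/\Delta,\eps T/m\}$, inequality \eqref{eq:Q} gives Theorem~\ref{thm:main}(b).

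\emph{Step 6: approximation oracles.} Call a round successful if $I(S_t)\ge\alpha\max_SI(S)$. Rewards are nonnegative, so $\Reg(T)\le\E\sum_t\one\{t\text{ is successful}\}\Delta_{S_t}$. A successful round has $I(S_t)\ge\alpha\,\opt_\mu-D^*$, so \eqref{eq:opt} and Step 2 still apply. In a special round, use $\Delta_{S_t}\le\min\{\Delta^i_{\max},4g_j\}$ in place of the comparison with $S^i$. Summing over the levels in \eqref{eq:range} gives
\[
\sum_j\frac{3N_j}{K}\min\Big\{\Delta^i_{\max},\frac{64K\Lambda_0}{\eps N_j}\Big\}\lesssim\frac{\Lambda_0}{\eps}\ln\frac{e\Delta^i_{\max}}{\Delta^i_{\min}} .\qedhere
\]
\end{proof}

\section{Lower Bounds under DP}\label{sec:lower}

Fix $m,K,B,\eps,T$ and $\Delta$. Given $\mathcal S$, $R$ and $r$, consider the least regret that an $\eps$-DP algorithm can guarantee over all $\mathcal D$ that satisfy Assumption~\ref{as:mean} and have no positive gap below $\Delta$. Let $\Reg^*$ be the supremum of this quantity over $\mathcal S$, $R$ and $r$.

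\subsection{The Terms That Grow with the Horizon}

The first bound applies known arguments \citep{shariff18,azize22} to the disjoint paths of \citet{kveton15}. We need a finite-time version, which Appendix~\ref{app:lb1} proves.

\begin{theorem}\label{thm:lb1}
If $m\ge2K$, $\Delta\le BK/4$ and $T\ge m/\eps$, then $\Reg^*\gtrsim\Psi+mBL/\eps$. Linear rewards suffice.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that for $0<\Delta\le BK/4$ the optimal coefficient of $\ln T$ is $\Theta(mKB^2/\Delta+mB/\eps)$.

Theorem~9 of \citet{chen20} asserts regret $\Omega(mKB\ln T/\eps)$ when $m\ge2K$ and $0<\Delta<0.35BK$. It is stated for every $\eps$-DP algorithm that is consistent, meaning that suboptimal super arms are played $T^{o(1)}$ times in expectation. \textsf{WUCB2} is consistent, and for $\Delta=BK/4$ it has $\limsup_T\Reg(T)/\ln T\lesssim mB/\eps$ on every instance. The assertion therefore fails for large $K$. In their proof, the alternative instance changes all $K$ arms of one suboptimal super arm, and the coupling counts only plays of that super arm. However, $K-1$ of the changed arms are observed whenever any suboptimal super arm is played.

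\subsection{The Term That Grows with the Size of a Super Arm}

The factor $K$ does belong in the last term of our upper bound.

\begin{theorem}\label{thm:lb2}
If $m\ge2K$, $\Delta\le B/8$ and $T\ge mK/\eps$, then
\[
\Reg^*\gtrsim\frac{mKB}{\eps}\min\Big\{\ln\frac B\Delta,\ \ln\frac{e\eps T}{mK},\ \ln\frac mK\Big\}.
\]
If rewards are required to be linear, the bound $\Omega(mKB/\eps)$ still holds.
\end{theorem}

The instance has about $m/K$ groups of arms. At each of $J$ scales, each group hides a vector of $\Theta(K)$ signs. A super arm selects a group and guesses its hidden vectors. One group may be slightly better than the rest, which forces many plays of every group. Privacy prevents good guesses of a hidden vector until about $K/\eps$ users have revealed it, and each of those users costs regret of order $KB$. The total is of order $(m/K)\cdot J\cdot K^2B/\eps$. Appendix~\ref{app:lb2} gives the proof.

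\begin{corollary}\label{cor}
Let $m\ge2K$, $0\le\Delta\le B/(8K)$, $T\ge mK^2/\eps$, and $\min\{B/\Delta,\eps T/m\}\le(m/K)^c$. Then, with constants depending only on $c$,
\[
\Reg^*=\Theta\Big(\Psi+\frac{mB}{\eps}\Big(L+K\min\Big\{L,\ln\frac B\Delta\Big\}\Big)\Big).
\]
For $\Delta=0$ this reads $\Theta(B\sqrt{mKT}+mKBL/\eps)$.
\end{corollary}

\begin{proof}
The hypotheses give $\ln(e+KB/\Delta)\lesssim\ln(B/\Delta)$ and $L\le2\ln(e\eps T/(mK))$. They also give $\min\{L,\ln(B/\Delta)\}\le1+c\ln(m/K)$. Now combine Theorems~\ref{thm:main}(b), \ref{thm:lb1} and~\ref{thm:lb2}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}

Under $\eps$-DP, bounded smooth CSB pays the same asymptotic price for privacy as MAB with $m$ arms. The size of a super arm enters this price through an additive term, which we have determined up to constants in the range of Corollary~\ref{cor}.

Three questions remain open. First, outside that range our bounds on the additive term need not match. Second, for linear rewards we do not know whether its logarithm is necessary. Third, for non-linear rewards our algorithms need exact maximization or an oracle that can force one arm into its solution, whereas \citet{chen20} make a single unconstrained call per round. It would be useful to know whether that weaker access suffices for a privacy cost of order $mB\ln T/\eps$.

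\appendix
\section*{Appendices}

Throughout the appendices, $B=1$.

\section{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

\paragraph{The inequalities \eqref{eq:sand}.}
For \textsf{WUCB1}, define
\[
F_j(S)=\Big(\sum_{i\in S}(\xi_{i,j}-\rho_j)_+-h_j\rho_j\Big)_+ .
\]
Monotonicity and smoothness give
\[
r_\mu(S)-r_U(S)\le\sum_{i\in S}(\mu_i-U_i)_+\le\sum_{j\ge\ell(S)}\big(h_j\rho_j+F_j(S)\big)\le4h_{\ell(S)}\rho_{\ell(S)}+\sum_{j\ge\ell(S)}F_j(S).
\]
This is the lower bound. The upper bound follows from $r_U(S)\le r_\mu(S)+\Xi(S)+W(S)$ and $h_{\ell(S)}\rho_{\ell(S)}\le W(S)$.

For \textsf{WUCB2}, define
\[
F_j(S)=\max_{A\subseteq S}\Big(\sum_{i\in A}\xi_{i,j}-\min\{|A|h_j,K\}\rho_j\Big),
\]
where $A$ may be empty. Let $A_j$ be the set of arms of $S$ currently at level $j$. We claim that $\sum_j\min\{|A_j|h_j,K\}\rho_j\le5W(S)$. If the budget never runs out, each arm has weight $h_{\ell_i}$ and the sum is at most $W(S)$. Otherwise, let it run out at level $k$. The levels below $k$ contribute at most $W(S)$. The others contribute at most $4K\rho_k\le4W(S)$, because the whole budget went to arms at levels up to $k$. This proves the claim. Hence $\Xi(S)\le5W(S)+\sum_{j\ge\ell(S)}F_j(S)$, and \eqref{eq:sand} follows from $|r_{\hat\mu}(S)-r_\mu(S)|\le\Xi(S)$.

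\paragraph{Reduction to one level.}
In both cases $0\le F_j(S)\le\sum_{i\in S}\xi_{i,j}$, and $F_0(S)=0$ because $\rho_0\ge1$. We will show that for $j\ge1$,
\begin{equation}\label{eq:level}
\|(F_j(S)-g_j)_+\|_{L^2}\lesssim K\Lambda_j4^{-\Lambda_j}\rho_j .
\end{equation}
This suffices for the bound on $D(S)$. For $j\le j^*$, the $\Lambda_j$ are distinct positive integers and $\rho_j\le2^{\Lambda_j}\rho_{j^*}$. For $j>j^*$, use \eqref{eq:geo}.

Fix $S$ and $j\ge1$, and drop the subscript $j$. Put $\sigma=2K/\eps$ and $x=\sqrt{N\Lambda}$, so that
\[
N\rho=16x+8\sigma\lambda,\qquad Ng=8\sigma\Lambda .
\]
Set $\omega_{t,i}=0$ unless $i\in S$ is played at level $j-1$ in round $t$. These weights are determined before $X_t$ is drawn, and they satisfy
\[
\omega_{t,i}\le h_{j-1}\le2h,\qquad\sum_t\omega_{t,i}\le N,\qquad\sum_i\omega_{t,i}\le2K .
\]
Write $V\lhd s$ if $\E e^{\Lambda V/s}\le8e^\Lambda$. In that case $\Pr(V>4s+y)\le8e^{-3\Lambda-\Lambda y/s}$, and integration gives
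\begin{equation}\label{eq:tail}
\|(V-4s)_+\|_{L^2}\le4s\cdot4^{-\Lambda}.
\end{equation}
Hoeffding's lemma, applied round by round, gives $\E e^{\eta M_i}\le e^{\eta^2hN/4}$ for all real $\eta$. Also $\E e^{|Z_i|/(2\sigma)}=2$. Therefore $\|\xi_i\|_{L^3}\lesssim\sqrt{h/N}+\sigma/N\lesssim\rho$, and
\begin{equation}\label{eq:single}
|M_i|\lhd\sqrt h\,x,\qquad|Z_i|\lhd2\sigma\Lambda .
\end{equation}

\paragraph{Proof of \eqref{eq:level} for \textsf{WUCB1}.}
Split $M_i=M_i'+M_i''$, using the weights $\min\{\omega_{t,i},1\}$ and $(\omega_{t,i}-1)_+$ respectively. Hoeffding's lemma gives $|M_i'|\lhd x$.

Let $q=h_{j-1}-1$, so that $q\le h$ and $q\le2\Lambda/\lambda$. Put $V=\sum_{i\in S}(|M''_i|-x)_+$. If $q=0$, then $V=0$. Suppose $q\ge1$. At most one coordinate of $M''$ changes in each round. So for $v\in\{0,\pm1\}^S$,
\[
\E e^{\eta\langle v,M''\rangle}\le e^{\eta^2qN\|v\|_1/8}.
\]
Since $V=\max_v(\langle v,M''\rangle-x\|v\|_1)$, summing over $v$ with $\eta=4x/(qN)$ gives
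\[
\E e^{\eta V}\le(1+2e^{-2\Lambda/q})^K\le(1+2e^{-\lambda})^K\le e .
\]
Thus $V\lhd qx/4$. By independence, $V'=\sum_{i\in S}(|Z_i|-2\sigma\lambda)_+$ satisfies $\E e^{V'/(2\sigma)}\le(1+2e^{-\lambda})^K\le e$, so $V'\lhd2\sigma\Lambda$. Finally, $N\rho\ge5x+2\sigma\lambda$ and $Nh\rho\ge qx$, so
\[
N(F-g)_+\le\sum_{i\in S}(|M_i'|-4x)_++(V-qx)_++(V'-8\sigma\Lambda)_+ .
\]
Applying \eqref{eq:tail} to each term proves \eqref{eq:level}.

\paragraph{Proof of \eqref{eq:level} for \textsf{WUCB2}.}
We first prove the joint bounds
\begin{equation}\label{eq:joint}
\sum_{i\in S}|M_i|\lhd2Kx,\qquad\sum_{i\in S}|Z_i|-2\sigma K\lhd2\sigma\Lambda .
\end{equation}
The second follows from independence and $2^Ke^{-K}\le1$. For the first, let $\zeta_t=(\omega_{t,i}(X_{t,i}-\mu_i))_{i\in S}$ and $M=\sum_t\zeta_t$. Let $\E_t$ denote expectation given everything that precedes the draw of $X_t$, and put
\[
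\Sigma=\sum_t\Big(\tfrac13\zeta_t\zeta_t^\top+\tfrac23\E_t[\zeta_t\zeta_t^\top]\Big),\qquad a=2KN .
\]
By Cauchy--Schwarz, $\langle v,\zeta_t\rangle^2\le2K\sum_i\omega_{t,i}v_i^2$. Hence $\Sigma\preceq a\,\mathrm{Id}$. Also $\operatorname{tr}\Sigma\le\sum_{t,i}\omega_{t,i}^2\le ah$.

We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$, valid for all real $y$ \citep{delyon09}. To check it, note that the logarithm of the right side divided by the left has derivative $y^3/(9+9y+3y^2)$. Applying it to $y=\langle v,\zeta_t\rangle$ in each round shows that
\[
\E\exp\big(\langle v,M\rangle-v^\top\Sigma v/2\big)\le1\quad\text{for all }v\in\mathbb R^S.
\]
Following the method of mixtures \citep{abbasi11}, integrate over $v\sim\mathcal N(0,\mathrm{Id}/a)$:
\[
\E\Big[\det(\mathrm{Id}+\Sigma/a)^{-1/2}\exp\big(\tfrac12M^\top(a\,\mathrm{Id}+\Sigma)^{-1}M\big)\Big]\le1 .
\]
The determinant is at most $e^h\le e^\Lambda$, so $\E e^{\|M\|_2^2/(4a)}\le e^{\Lambda/2}$. Moreover
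\[
\frac{\Lambda\|M\|_1}{2Kx}\le\frac{\Lambda\|M\|_2}{2\sqrt K\,x}\le\frac{\|M\|_2^2}{4a}+\frac\Lambda2 .
\]
This proves \eqref{eq:joint}.

Now take a nonempty $A\subseteq S$. If $|A|h<K$, then $h<K$, so $h=\Lambda$ and
\[
N\Big(\sum_{i\in A}\xi_i-|A|h\rho\Big)\le\sum_{i\in S}\Big[(|M_i|-4\sqrt h\,x)_++(|Z_i|-8\sigma\Lambda)_+\Big].
\]
If $|A|h\ge K$, then
\[
N\Big(\sum_{i\in A}\xi_i-K\rho-g\Big)\le\Big(\sum_{i\in S}|M_i|-8Kx\Big)_++\Big(\sum_{i\in S}|Z_i|-2\sigma K-8\sigma\Lambda\Big)_+ .
\]
The two right sides do not depend on $A$, so their sum bounds $N(F-g)_+$. By \eqref{eq:tail}, \eqref{eq:single} and \eqref{eq:joint}, its $L^2$ norm is $\lesssim4^{-\Lambda}K(\sqrt h\,x+\sigma\Lambda)\lesssim4^{-\Lambda}K\Lambda N\rho$. \qed

\section{Proof of Theorem~\ref{thm:lb1}}\label{app:lb1}

Both lower bounds use a stopped form of the coupling argument of \citet{karwa18} and \citet{azize22}.

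\begin{lemma}\label{lem:kl}
Let $\mathcal G\subseteq\mathcal S$. Let $(X,X')$ be a coupling of $\mathcal D$ and $\mathcal D'$ such that $\Pr(X_S\ne X'_S)\le p\,\one\{S\in\mathcal G\}$ for all $S\in\mathcal S$. Let $\tau\le T$ be a stopping time of the action sequence. For an $\eps$-DP algorithm, let $P$ and $P'$ be the laws of $(S_1,\dots,S_\tau)$ under $\mathcal D$ and $\mathcal D'$. Then
\[
\KL(P\|P')\le\eps p\,\E_P\big|\{t<\tau:S_t\in\mathcal G\}\big| .
\]
\end{lemma}

\begin{proof}
Fix outcome sequences $x,x'$ and a stopped action sequence $s=(s_1,\dots,s_n)$. Let $k$ be the number of rounds $t<n$ in which $x_t$ and $x'_t$ differ on $s_t$. Replace these $k$ vectors of $x$ by those of $x'$, obtaining $x''$. The probability of $s$ depends only on the entries observed before round $n$, so $\Pr(s\mid x'')=\Pr(s\mid x')$. Privacy then gives $\Pr(s\mid x)\le e^{\eps k}\Pr(s\mid x')$.

Now draw the pairs $(x_t,x'_t)$ independently from the coupling. Joint convexity of $\KL$ gives $\KL(P\|P')\le\eps\,\E k$. The event $\{t<\tau,S_t=S\}$ is independent of the $t$th pair, which yields the claim.
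\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Take $G=\lfloor m/K\rfloor$ disjoint super arms of size $K$, with linear rewards. The arms in a super arm share one Bernoulli outcome, and different super arms are independent. Let $\Delta/K\le\eta\le1/4$ with $\eta>0$. In the base instance, the first super arm has mean $1/2$ and the others have mean $1/2-\eta$. Alternative $b\ge2$ raises the mean of super arm $b$ to $1/2+\eta$.

Let $\bar R$ be an algorithm's largest regret on these instances, and let $T_b$ count the plays of $b$. In the base instance, some $b\ge2$ has $\E T_b\le\bar R/(K\eta(G-1))$. The divergence between the action laws under the base instance and alternative $b$ is at most $\kappa\,\E T_b$. Here we may take $\kappa=\eps$ by Lemma~\ref{lem:kl}, or $\kappa=16\eta^2$ by the chain rule.

The Bretagnolle--Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\KL(P\|P')}$ \citep[Theorem 14.2]{ls20}. With $A=\{T_b>T/2\}$ it gives
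\[
2\bar R\ge\frac{TK\eta}{4}e^{-y},\qquad y=\frac{\kappa\bar R}{K\eta(G-1)} .
\]
Hence $e^{2y}\ge1+ye^y\ge1+\kappa T/(8G)$. Since $K(G-1)\ge m/3$,
\[
\bar R\gtrsim\frac{m\eta}{\kappa}\ln\Big(1+\frac{\kappa KT}{8m}\Big).
\]
The choice $\kappa=\eps$, $\eta=1/4$ gives $\bar R\gtrsim mL/\eps$. The choice $\kappa=16\eta^2$, $K\eta=\max\{\Delta,\frac14\sqrt{mK/T}\}$ gives $\bar R\gtrsim\Psi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lb2}}\label{app:lb2}

For $K\le3$ the result follows from Theorem~\ref{thm:lb1}, so assume $K\ge4$. Let $J$ be the largest integer with
\[
\Delta\le4^{-J}/2,\qquad T\ge8^{J-1}mK/\eps,\qquad m\ge2^JK .
\]
Then $J\ge1$, and $J$ has the order of the minimum in the theorem. Put
\[
d=\lfloor(K-1)/3\rfloor\ge K/6,\qquad G=\lfloor m/K\rfloor,\qquad p_j=4^{-j}\ \ (j\in[J]),\qquad p_0=4^{-J}/d .
\]

\paragraph{Arms.}
Each group $b\in[G]$ has $2d$ arms $(b,i,\pm)$, for $i\in[d]$. There are also one \emph{type arm} and $d2^J$ \emph{label arms}, indexed by $[d]\times\{\pm1\}^J$. This uses at most $3dm/K+1\le m$ arms. For $a=(a_i^j)\in\{\pm1\}^{d\times J}$, the super arm $S_{b,a}$ consists of group $b$, the type arm, and the $d$ label arms $(i,(a_i^j)_{j\in[J]})$. Its size is $3d+1\le K$.

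\paragraph{Outcomes.}
An instance is specified by vectors $\theta_b^j\in\{\pm1\}^d$, for $b\in[G]$ and $j\in[J]$, and by a favored group $b^*\in\{0,\dots,G\}$. The value $b^*=0$ means that no group is favored. A user has type $j\in\{0,\dots,J\}$ with probability $p_j$, and otherwise has no type.
\begin{itemize}
\item A user of type $j\ge1$ has $X_{b,i,s}=\one\{\theta^j_{b,i}=s\}$, and outcome $j/J$ on the type arm.
\item A user of type $0$ has $X_{b,i,s}=\one\{b=b^*\}$.
\end{itemize}
All other outcomes are zero.

\paragraph{Rewards.}
Read $j\in[J]$ from the type arm, taking $j=1$ if its outcome is not of the form $j/J$ with $j\in[J]$. Define
\[
R(S_{b,a},X)=\sum_{i=1}^d\Big(\tfrac12X_{b,i,a_i^j}+\tfrac14(X_{b,i,+}+X_{b,i,-})\Big).
\]
Its expectation is
\begin{equation}\label{eq:rew}
dp_0\one\{b=b^*\}+\sum_{j=1}^Jp_j\Big(\frac d2+\frac{\langle a^j,\theta_b^j\rangle}{4}\Big).
\end{equation}
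So every positive gap is at least $4^{-J}/2\ge\Delta$.

We must express \eqref{eq:rew} as a smooth monotone function of the means. For $c\in\{\pm1\}^J$, define $\varphi_c$ on the points $\sum_jp_jz_j$, $z\in\{\pm1\}^J$, by $\varphi_c(\sum_jp_jz_j)=\sum_jp_jc_jz_j$. If $z$ and $z'$ first differ at index $j$, the points are at least $4p_j/3$ apart and the values are at most $8p_j/3$ apart. So $\varphi_c$ extends to a $2$-Lipschitz function on $\mathbb R$. With $a_i=(a_i^j)_{j\in[J]}$, set
\[
r_\nu(S_{b,a})=\sum_{i=1}^d\Big(\frac{\nu_{b,i,+}+\nu_{b,i,-}}{2}+\frac{\varphi_{a_i}(\nu_{b,i,+}-\nu_{b,i,-})}{4}\Big).
\]
Its slope in each coordinate lies in $[0,1]$, so it is monotone and smooth with $B=1$. In our instances,
\[
\mu_{b,i,+}+\mu_{b,i,-}=2p_0\one\{b=b^*\}+\sum_{j=1}^Jp_j,\qquad
\mu_{b,i,+}-\mu_{b,i,-}=\sum_{j=1}^Jp_j\theta^j_{b,i}.
\]
Thus $r_\mu(S_{b,a})$ equals \eqref{eq:rew}, and all three assumptions hold.

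Let $\bar R$ be the largest regret of a given $\eps$-DP algorithm on these instances. If $\bar R\ge T4^{-J}/8$, then $\bar R\ge2^JmK/(64\eps)$ and we are done. Assume otherwise, and put $n_j=\lceil d/(32\eps p_j)\rceil$ for $j\in[J]$. The condition on $T$ gives $n_J-1\le T/2$. Let $T_b$ count the plays of group $b$.

\paragraph{Step 1: every group is played often.}
Fix $\theta$ and $b$. When $b^*=b$, each play of another group costs at least $dp_0=4^{-J}$. The event $\{T_b<n_J\}$ then costs at least $T4^{-J}/2$, so its probability is at most $1/4$.

Couple the instances $b^*=0$ and $b^*=b$ by giving each user the same type in both. The observations differ only when a user of type $0$ is shown group $b$. Apply Lemma~\ref{lem:kl}, stopping at the $n_J$th play of group $b$ or at time $T$. The divergence is at most $\eps p_0(n_J-1)\le1/32$. By Pinsker's inequality the total variation distance is at most $1/8$. Therefore
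\begin{equation}\label{eq:forced}
\Pr(T_b\ge n_J)\ge1/2\qquad\text{for all $\theta$ and $b$, when }b^*=0 .
\end{equation}

\paragraph{Step 2: early guesses are poor.}
Let $b^*=0$ and draw $\theta$ uniformly. Fix $b$, $j\in[J]$ and $k\le n_j$, and condition on all of $\theta$ except $\vartheta=\theta_b^j$. Stop at the $k$th play of group $b$ or at time $T$. Let $A$ be the vector $a^j$ used in that play, with $A=0$ if the play does not occur.

Let $P_\vartheta$ be the law of the stopped action sequence, and let $P'$ be this law for $\vartheta=(1,\dots,1)$. The two instances differ only for users of type $j$ who are shown group $b$. Lemma~\ref{lem:kl} gives $\KL(P_\vartheta\|P')\le\eps p_j(k-1)\le d/32$.

If the actions are drawn from $P'$ independently of $\vartheta$, then $\E e^{\langle A,\vartheta\rangle/4}\le e^{d/32}$. Apply the variational inequality $\E_\pi f\le\KL(\pi\|\pi')+\ln\E_{\pi'}e^f$, with $\pi$ the true joint law of $\vartheta$ and the actions, and $\pi'$ this product law. It gives
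\[
\E\langle A,\vartheta\rangle\le4\Big(\frac d{32}+\frac d{32}\Big)=\frac d4 .
\]

\paragraph{Step 3: summing over groups and scales.}
When $b^*=0$, the gap of $S_{b,a}$ is $\sum_jp_j(d-\langle a^j,\theta_b^j\rangle)/4$, a sum of nonnegative terms. For $k\le n_j$, consider the $j$th term at the $k$th play of group $b$. By \eqref{eq:forced} and Step 2, its expectation is at least
\[
\frac{p_j}{4}\Big(d\Pr(T_b\ge k)-\frac d4\Big)\ge\frac{p_jd}{16}.
\]
Summing over $b$, $j$ and $k\le n_j$ yields
\[
\bar R\ge G\sum_{j=1}^J\frac{n_jp_jd}{16}\ge\frac{GJd^2}{512\,\eps}\gtrsim\frac{mKJ}{\eps}.
\]

\paragraph{Linear rewards.}
Take $J=1$ and the same outcomes, with $S_{b,a}=\{(b,i,a_i):i\in[d]\}$ and linear rewards. The expected reward is $dp_0\one\{b=b^*\}+p_1(d+\langle a,\theta_b^1\rangle)/2$. The optimal pairs $(b,a)$ are the same as for \eqref{eq:rew}, and every gap is at least as large. Steps 1 to 3 therefore apply and give $\bar R\gtrsim mK/\eps$. \qed

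\end{document}
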